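\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thy}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{exm}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\Large\bf Solving multi-valued pseudomonotone variational inequalities by ball subproblems with an almost optimal number of projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace*{-9mm}

\begin{center}
\begin{minipage}{0.92\textwidth}
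{\bf Abstract.}\quad We determine the exponent of the number of projections needed to solve a multi-valued pseudomonotone variational inequality. The mapping is upper semicontinuous and pseudomonotone, with nonempty compact convex values, on a known closed convex set $X$ containing the feasible set $C$, and $C$ lies in a known ball of radius $R$. The mapping is accessed by solving variational inequalities over balls intersected with $X$, and the work inside these subproblems is not counted. With $(R/\delta)^{1+o(1)}$ projections onto $C$ and such subproblems, our method finds a point within distance $\delta$ of $C$ that satisfies the variational inequality exactly against every point of $C$. The bound depends neither on the dimension nor on the mapping. In high dimension every deterministic method needs $\Omega(R/\delta)$ projections, even for a known linear monotone mapping.
\end{minipage}
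\end{center}

\section{Introduction}

Let $X$ and $C$ be closed convex subsets of $\R^n$, and let $A:X\to2^{\R^n}$. We study the multi-valued variational inequality that asks for $x^*\in X\cap C$ and $w^*\in A(x^*)$ with
\begin{equation}\label{vi}
\ip{w^*}{y-x^*}\ge0\qquad\forall\,y\in X\cap C.
\end{equation}
Here $X$ is a simple set on which $A$ is pseudomonotone, such as $\R^n$, an orthant or a box. The set $C$ is the expensive one, and it is known only through the projection $P_C$. The usual problem $MVI(A,C)$ is the case $C\subset X$.

Much of the work on \eqref{vi} aims at saving projections. Korpelevich's method \cite{Kor} projects twice onto the feasible set in each iteration, while the methods of Tseng \cite{Ts} and of Censor, Gibali and Reich \cite{CGR} do so once. For continuous multi-valued pseudomonotone mappings, Fang, Zhang and Chen \cite{FZC} combine an inertial Tseng step with a reflection procedure from \cite{Kon98}, so that one projection remains for each trial stepsize. Other convergent methods for multi-valued problems are given in \cite{BM,DM,Kon01}. Counting the projections in one iteration leaves open the question behind these methods: \emph{how many projections are needed altogether?}

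For monotone mappings the answer is of order $1/\varepsilon$ at accuracy $\varepsilon$. This is attained by the prox-method for Lipschitz mappings \cite{Nem04}, and by accelerated Douglas--Rachford splitting when resolvents are available \cite{Kim,LM}. Thekumparampil et al.\ \cite{TJNO} attain it for nonsmooth convex minimization. These analyses add up monotonicity or convexity inequalities, which pseudomonotonicity does not supply. For pseudomonotone mappings the best published dimension-free bound known to us is of order $\varepsilon^{-2}$, for explicit methods and single-valued Lipschitz mappings \cite{DL}. The ellipsoid method of \cite{AFSZ} is logarithmic in $1/\varepsilon$, but its cost grows with the dimension.

In this paper we show that the exponent for pseudomonotone mappings is the same as for monotone ones. A point $x\in X$ is called a \emph{$\delta$-solution} of \eqref{vi} if, for some $w\in A(x)$,
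\begin{equation}\label{sol}
\dist(x,C)\le\delta\qquad\text{and}\qquad\ip{w}{y-x}\ge0\quad\forall\,y\in X\cap C.
\end{equation}
Like pseudomonotonicity, this notion does not depend on the lengths of the vectors in $A(x)$. In place of the resolvent we use the \emph{ball problem}: given a Euclidean ball $B$, find the solution of the variational inequality for $A$ over $X\cap B$ that is nearest to the center of $B$. If $X\cap B$ is empty, the answer is the projection of the center onto $X$. A ball problem does not involve $C$. Similar subproblems are used for convex minimization in \cite{CJ}.

Suppose that $A$ is upper semicontinuous and pseudomonotone on $X$, with nonempty compact convex values, and that $X\cap C$ is nonempty and lies in a known ball of radius $R\ge16\delta$. Theorem~\ref{main} gives a $\delta$-solution after at most
\begin{equation}\label{bound}
\frac R\delta\,\exp\Big(c_0\sqrt{\ln(R/\delta)\,\ln\ln(R/\delta)}\Big)
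\end{equation}
projections and ball problems, where $c_0$ is an absolute constant. No lower semicontinuity, Lipschitz constant or constraint qualification is needed. Corollary~\ref{comp} gives the same bound for constraints $Tx\in D$. In high dimension, Example~\ref{ex1} shows that deterministic methods need $\Omega(R/\delta)$ projections. Example~\ref{ex2} shows that they need $\Omega(R^2/\delta^2)$ calls if the projection is replaced by the reflection procedure used in \cite{FZC}. We stress two restrictions: $A$ must be pseudomonotone on $X$, not only on $C$, and we do not bound the number of evaluations of $A$ spent inside a ball problem.

The method rests on two observations. Pseudomonotonicity says that one of two inequalities holds, one primal and one dual, without saying which. If successive residuals are orthogonal, Bessel's inequality controls both cases at once. Keeping all residuals orthogonal is too expensive, because the subproblems then grow in dimension. We therefore keep only short runs of them orthogonal and solve the subproblems recursively. The gains of the levels multiply, while the dimensions of their subspaces only add.

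Several ingredients are borrowed. Obtaining orthogonality from subspace searches is the idea of conjugate gradients; see \cite{DT} for nonlinear problems. The use of better conditioned inner problems is familiar from \cite{AV,LMH}. The reflected proximal map and its contraction factor come from \cite{GB,LM}, and the lowest level adapts the ellipsoid method for fixed points \cite{HKS}.

Section~\ref{pre} collects the tools. Section~\ref{res} presents the algorithm and proves \eqref{bound}. Section~\ref{exs} contains the lower bounds.

\section{Preliminaries}\label{pre}

The mapping $A$ is \emph{pseudomonotone} on $X$ if, for all $x,y\in X$, $w\in A(x)$ and $w'\in A(y)$,
\[
\ip{w}{y-x}\ge0\ \Longrightarrow\ \ip{w'}{y-x}\ge0 .
\]
Throughout, $A$ is upper semicontinuous and pseudomonotone on $X$, with nonempty compact convex values. We write $B(x,r)$ for a closed ball. For a closed convex set $Y\subset X$, let $S(Y)$ be the solution set of the variational inequality for $A$ over $Y$. The next lemma is the standard consequence of Kakutani's theorem and Minty's argument; see, e.g., \cite{Kon01}.

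\begin{lem}\label{minty}
$S(Y)=\{x\in Y:\ip{w}{y-x}\ge0\ \ \forall y\in Y,\ \forall w\in A(y)\}$. In particular, $S(Y)$ is closed and convex. It is nonempty if $Y$ is nonempty and compact.
\end{lem}

For a differentiable strongly convex function $F:\R^n\to\R$, put
\[
Y_F=\big\{x\in X:F(x)\le\max\{0,\textstyle\min_XF\}\big\},\qquad
x_F=\operatorname*{argmin}_{x\in S(Y_F)}F(x).
\]
The point $x_F$ exists and is unique by Lemma~\ref{minty}. If $F$ is quadratic and its Hessian is a multiple of the identity, then finding $x_F$ is one ball problem.

Fix $N\ge2$ and put
\[
L=2N-1,\qquad \ell=\frac{L-1}{L+1}=1-\frac1N .
\]
Let $\mathcal F$ be the class of $1/L$-strongly convex functions on $\R^n$ with $L$-Lipschitz gradient. Let $\mathcal G$ be the class of functions on $\R^n$, convex or not, with $\ell$-Lipschitz gradient. A \emph{jet} of $\Psi\in\mathcal G$ is a triple $(u,\nabla\Psi(u),\Psi(u))$, and an \emph{evaluation} of $\Psi$ returns the jet at a given $u$. For triples $j=(u,g,s)$ and $j'=(u',g',s')$ we define
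\[
E(j,j')=\|u-u'\|^2-\|g-g'\|^2-4\Big|s-s'-\tfrac12\ip{g+g'}{u-u'}\Big| .
\]
Pairs $z=(u,g)$ carry the norm of $\R^{2n}$, and linear maps of $\R^n$ act on both components. We write $\prox_F=(I+\nabla F)^{-1}$. Part (ii) below follows from the interpolation inequality of \cite{THG,Wells}.

\begin{lem}\label{conj}
\begin{itemize}
\item[(i)] The conjugacy relation $\frac14\|\cdot\|^2+\frac12\Psi=(F+\frac12\|\cdot\|^2)^*$ is a bijection between $F\in\mathcal F$ and $\Psi\in\mathcal G$. If $x=\prox_F(u)$ and $p=\nabla F(x)$, then
\begin{equation}\label{jet}
u=x+p,\qquad\nabla\Psi(u)=x-p,\qquad\Psi(u)=\tfrac12\|u\|^2-\|p\|^2-2F(x).
\end{equation}
\item[(ii)] Any two jets $j=(z,s)$ and $j'=(z',s')$ of $\Psi\in\mathcal G$ satisfy
\begin{equation}\label{diss}
E(j,j')\ge\frac1N\|z-z'\|^2 .
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
(i) The function $F+\frac12\|\cdot\|^2$ has strong convexity and smoothness constants $1+1/L$ and $1+L$ if and only if its conjugate has the constants $(1-\ell)/2$ and $(1+\ell)/2$. This is equivalent to $\Psi\in\mathcal G$. The supremum defining the conjugate at $u$ is attained at $x$, which gives \eqref{jet}.

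(ii) The functions $f=\frac\ell2\|\cdot\|^2\pm\Psi$ are convex with $2\ell$-Lipschitz gradient. Hence $f(u)-f(u')-\ip{\nabla f(u')}{u-u'}\ge\frac1{4\ell}\|\nabla f(u)-\nabla f(u')\|^2$. Expanding this for both signs, we get
\[
4\Big|s-s'-\tfrac12\ip{g+g'}{u-u'}\Big|\le\ell\|u-u'\|^2-\ell^{-1}\|g-g'\|^2 .
\]
Now use $\ell^{-1}-1\ge1-\ell=1/N$.
\end{proof}

If $F$ corresponds to $\Psi$, we put
\[
z_\Psi=\big(x_F+\nabla F(x_F),\ x_F-\nabla F(x_F)\big),
\]
and $j_\Psi$ denotes the jet of $\Psi$ whose first two components are $z_\Psi$.

The last tool is a variant, with errors, of the method in \cite{HKS}.

\begin{lem}\label{ell}
Let $V$ be a Euclidean space of dimension $\nu\ge1$, let $\xi^*\in V$ and $\kappa\ge1$, and let $T:V\to V$ satisfy
\begin{equation}\label{cone}
\|T(\xi)\|^2+\|\xi-\xi^*\|^2\le2\kappa\ip{T(\xi)}{\xi-\xi^*}\qquad\forall\,\xi\in V.
\end{equation}
Let data $(\kappa,\xi_0,r,\epsilon)$ be given with $\|\xi_0-\xi^*\|\le r$ and $0<\epsilon\le r$, and put $\sigma=\epsilon/(128\kappa^3)$. Suppose that a query $\xi\in B(\xi_0,2r)$ returns $\xi',\tau\in V$ with $\|\xi'-\xi\|\le\sigma$ and $\|\tau-T(\xi')\|\le\sigma$. Then the ellipsoid method stops after $O(\nu^2\ln(2\kappa r/\epsilon))$ queries, and the last returned point satisfies $\|\xi'-\xi^*\|\le\epsilon$.
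\end{lem}

\begin{proof}
By \eqref{cone}, the numbers $\|T(\xi')\|$ and $\|\xi'-\xi^*\|$ are within a factor $2\kappa$ of each other, and $\ip{T(\xi')}{\xi'-\xi^*}\ge\|T(\xi')\|\,\|\xi'-\xi^*\|/\kappa$. We stop when $\|\tau\|\le\epsilon/(4\kappa)$, and then $\|\xi'-\xi^*\|\le\epsilon$. Otherwise $\sigma\le\|\tau\|/(4\kappa)$ and $\|T(\xi')\|\ge\frac34\|\tau\|$, so that
\[
\ip{\tau}{\xi'-\xi^*}\ge\frac{\|\tau\|}{2\kappa}\|\xi'-\xi^*\|\ge\frac{\|\tau\|}{2\kappa}\cdot\frac{3\epsilon}{32\kappa^2}=6\sigma\|\tau\| .
\]
Thus the half-space $\{\zeta:\ip{\tau}{\zeta-\xi}\le0\}$ contains $B(\xi^*,\sigma)$.

Start the central-cut ellipsoid method from $B(\xi_0,2r)$. At a center in this ball use the half-space above. At any other center use a half-space that contains the ball. Each cut multiplies the volume by at most $\exp(-1/(2\nu+2))$ (see \cite{GLS}), and $B(\xi^*,\sigma)$ is never cut. Hence there are at most $2\nu(\nu+1)\ln(2r/\sigma)$ cuts.
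\end{proof}

\section{Main results}\label{res}

Pseudomonotonicity enters the complexity analysis only through the following alternative.

\begin{lem}\label{alt}
Let $F$ and $G$ be differentiable and strongly convex, and let $x=x_F$ and $y=x_G$.
\begin{itemize}
\item[(i)] At least one of the following inequalities holds:
\begin{equation}\label{two}
G(y)\le F(x)+\ip{\nabla F(x)}{y-x},\qquad F(x)\le G(y)+\ip{\nabla G(y)}{x-y}.
\end{equation}
\item[(ii)] If $G\le F$ on $\R^n$, then the first inequality holds.
\item[(iii)] $E(j_\Psi,j_{\Psi'})\le0$ for all $\Psi,\Psi'\in\mathcal G$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Put $Z=S(X)$, which may be empty. Choose $w\in A(x)$ such that $x$ minimizes $\ip{w}{\cdot}$ on $Y_F$, and choose $w'\in A(y)$ in the same way for $Y_G$. A local minimizer of a linear function on $X$ is a global one. Hence $G(y)<0$ implies $y\in Z$. We claim that $\ip{\nabla F(x)}{y-x}<0$ implies
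\begin{equation}\label{claim}
F(x)\le0,\qquad y\notin Z,\qquad\text{and}\qquad\ip{w}{y-x}>0\ \text{ if }x\notin Z .
\end{equation}
Indeed, $x$ then does not minimize $F$ on $X$, so $Y_F=X\cap\{F\le0\}$. For small $\theta>0$ the point $x_\theta=x+\theta(y-x)\in X$ satisfies $F(x_\theta)<F(x)\le0$, and so $\ip{w}{y-x}\ge0$. If equality holds, then $x_\theta$ is a local minimizer of $\ip{w}{\cdot}$ on $X$ with the same value as $x$, and so $x\in Z$. Thus $x\notin Z$ gives $\ip{w}{y-x}>0$, and then $y\notin Z$ by Lemma~\ref{minty}. If $x$ and $y$ were both in $Z$, then $x_\theta\in Z\cap Y_F\subset S(Y_F)$, contrary to the definition of $x_F$. This proves \eqref{claim}.

Suppose that both inequalities in \eqref{two} fail. By symmetry we may assume $F(x)\ge G(y)$. Then $\ip{\nabla F(x)}{y-x}<0$, so $F(x)\le0$ and $y\notin Z$. The latter gives $G(y)\ge0$, and hence $F(x)=G(y)=0$. Now $\ip{\nabla G(y)}{x-y}<0$ as well, and \eqref{claim} applies in both directions. It gives $x,y\notin Z$, $\ip{w}{y-x}>0$ and $\ip{w'}{x-y}>0$. This contradicts pseudomonotonicity.

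(ii) Suppose that the second inequality holds. Its right side is less than $G(x)$ unless $x=y$. Since $G(x)\le F(x)$, we get $x=y$, and then the first inequality holds too.

(iii) Let $F$ and $G$ correspond to $\Psi$ and $\Psi'$, and put $p=\nabla F(x)$ and $q=\nabla G(y)$. Substituting \eqref{jet}, we find
\begin{align*}
E(j_\Psi,j_{\Psi'})&=4\ip{q-p}{y-x}-8\Big|G(y)-F(x)-\tfrac12\ip{p+q}{y-x}\Big|\\
&=8\min\big\{G(y)-F(x)-\ip{p}{y-x},\ F(x)-G(y)-\ip{q}{x-y}\big\}.
\end{align*}
This is nonpositive by (i).
\end{proof}

The method has two integer parameters, a ratio $K\ge2$ and a depth $d\ge1$. We set
\[
N=K^d,\quad\mu_i=K^{i-d},\quad m=128K,\quad\eta=\frac1{1280N^2},\quad t=\lceil\log_2(1280N^3)\rceil .
\]
For a subspace $V$, let $P$ be the orthogonal projector onto $V$ and let $Q=I-P$. The projectors $Q'$ and $Q_k$ belong in the same way to subspaces $V'$ and $V_k$. We call $(\Psi,V)$ a \emph{pair of level} $i\in\{0,\dots,d\}$ if $\Psi\in\mathcal G$, $\dim V\le2mi$, and
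\begin{equation}\label{level}
E(j,j')\ge\mu_i\|Q(z-z')\|^2\quad\text{for all jets }j=(z,s),\ j'=(z',s')\text{ of }\Psi .
\end{equation}
For $i=d$ we also require that $Q\nabla\Psi$ be constant. By \eqref{diss}, $(\Psi,\{0\})$ has level $0$ for every $\Psi\in\mathcal G$.

We first treat a pair $(\Psi,V)$ of level $d$. Let $F$ correspond to $\Psi$, and let $c=Q\nabla\Psi$. By \eqref{jet} we have $Q\nabla F(x)=Qx-c$. Hence
\[
F(x)=\phi(Px)+\tfrac12\|Qx-c\|^2,
\]
where $\phi:V\to\R$ is $1/L$-strongly convex with $L$-Lipschitz gradient. One evaluation of $\Psi$ at $u\in V$ gives $\prox_\phi(u)$, together with the value and the gradient of $\phi$ at that point. For $\xi,\zeta\in V$ define
\begin{align*}
F_\xi(x)&=\phi(\xi)+\ip{\nabla\phi(\xi)}{Px-\xi}+\tfrac L2\|Px-\xi\|^2+\tfrac12\|Qx-c\|^2,\\
G_{\xi,\zeta}(x)&=F_\xi(x)-\tfrac{L-1}2\|Px-\zeta\|^2,
\end{align*}
and write $x(\xi)=x_{F_\xi}$ and $y(\xi,\zeta)=x_{G_{\xi,\zeta}}$. The Hessian of $G_{\xi,\zeta}$ is the identity, so $y(\xi,\zeta)$ is the answer to a ball problem.

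\medskip
\noindent\textbf{Procedure L}

\emph{Data.} A pair $(\Psi,V)$ of level $d$, a point $z_0=(u_0,g_0)$, and $r>0$ with $\|z_0-z_\Psi\|\le r$.

\emph{Step 0.} If $V=\{0\}$, compute $z_\Psi$ from one evaluation and one ball problem, and return it. Otherwise set $\xi_0=P(u_0+g_0)/2$, $\epsilon=\eta r/(8L^2)$ and $\sigma=\epsilon/(128L^6)$.

\emph{Step 1.} Apply Lemma~\ref{ell} to $T_0(\xi)=\xi-Px(\xi)$ with data $(L^2,\xi_0,r,\epsilon)$. Answer each query $\xi$ as follows.
\begin{itemize}
\item[(a)] Apply Lemma~\ref{ell} to $T_1(u)=\prox_\phi(u)-\xi$ with data $(L,Pu_0,5Lr,\sigma)$. For the resulting point $u$, set $\xi'=\prox_\phi(u)$.
\item[(b)] Apply Lemma~\ref{ell} to $T_2(\zeta)=\zeta-Py(\xi',\zeta)$ with data $(L,\xi_0,5r,\sigma/(2L^2))$. For the resulting point $\zeta$, set $y=y(\xi',\zeta)$ and $\tau=\xi'-Py$.
\end{itemize}

\emph{Step 2.} With the last $\xi'$ and $y$, set $\hat x=\xi'+Qy$. Return $(\hat x+\nabla F(\hat x),\ \hat x-\nabla F(\hat x))$.

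\begin{pro}\label{base}
Procedure L returns a point within $\eta r$ of $z_\Psi$. It uses $O((md)^4\ln^2N)$ evaluations of $\Psi$ and ball problems.
\end{pro}

\begin{proof}
Assume $V\ne\{0\}$ and put $\xi^*=Px_F$, so that $\|\xi_0-\xi^*\|\le r$. We have $G_{\xi,\zeta}\le F_\xi$ and $0\le F_\xi(x)-F(x)\le\frac12(L-1/L)\|Px-\xi\|^2$. Apply Lemma~\ref{alt}(ii) to $F\le F_\xi$ and to $G_{\xi,\zeta}\le F_\xi$, and expand the quadratic $F_\xi$ at $x(\xi)$. With $y=y(\xi,\zeta)$, this gives
\begin{align}
L\|P(x_F-x(\xi))\|^2+\|Q(x_F-x(\xi))\|^2&\le(L-1/L)\|\xi-\xi^*\|^2,\label{b1}\\
L\|P(y-x(\xi))\|^2+\|Q(y-x(\xi))\|^2&\le(L-1)\|\zeta-Py\|^2.\label{b2}
\end{align}
Since $P(x_F-x(\xi))=T_0(\xi)-(\xi-\xi^*)$, expanding \eqref{b1} shows that $T_0$ satisfies \eqref{cone} with the point $\xi^*$ and $\kappa=L^2$. In the same way, \eqref{b2} shows that $T_2$ satisfies \eqref{cone} with the point $Px(\xi')$ and $\kappa=L$. The map $\prox_\phi$ is firmly nonexpansive and $1/(L+1)$-strongly monotone. So $T_1$ satisfies \eqref{cone} with the point $\xi+\nabla\phi(\xi)$ and $\kappa=L$.

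Every query in Step 1 has $\|\xi-\xi^*\|\le3r$. Hence
\[
\|\xi+\nabla\phi(\xi)-Pu_0\|\le3(L+1)r+r\le5Lr .
\]
Thus (a) gives $\|\xi'-\xi\|\le\sigma$, and $F_{\xi'}$ is known exactly. By \eqref{b1} we have $\|Px(\xi')-\xi^*\|\le4r$, so the data in (b) are valid. By \eqref{b2} and \eqref{cone}, the result of (b) satisfies
\begin{equation}\label{b3}
\|y-x(\xi')\|\le\sqrt L\,\|T_2(\zeta)\|\le2L^{3/2}\|\zeta-Px(\xi')\|\le\sigma/\sqrt L .
\end{equation}
Therefore $\|\tau-T_0(\xi')\|\le\sigma$, and Step 1 ends with $\|\xi'-\xi^*\|\le\epsilon$.

From \eqref{b1} and \eqref{b3} we get $\|\hat x-x_F\|\le\epsilon+\sqrt L\epsilon+\sigma\le3\sqrt L\epsilon$. The error of the output is at most $2L\|\hat x-x_F\|\le\eta r$. Finally, each application of Lemma~\ref{ell} makes $O((md)^2\ln N)$ queries, and the applications are nested two deep.
\end{proof}

We now reduce level $i<d$ to level $i+1$. Given a pair $(\Psi,V)$ of level $i$, a center $z_0=(u_0,g_0)$ and a subspace $V'\supset V$, put $\beta=\mu_{i+1}$ and
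\begin{equation}\label{child}
\Psi'(u)=\Psi\big(u-\beta Q'(u-u_0)\big)+\beta\ip{g_0}{Q'(u-u_0)} .
\end{equation}
This regularizes the problem in the directions orthogonal to $V'$ only. An evaluation of $\Psi'$ costs one evaluation of $\Psi$.

\medskip
\noindent\textbf{Procedure M}

\emph{Data.} A pair $(\Psi,V)$ of level $i$, a point $z_0=(u_0,g_0)$, and $r>0$ with $\|z_0-z_\Psi\|\le r$.

\emph{Step 0.} If $i=d$, return the output of Procedure L. Otherwise carry out $t$ rounds of Steps 1 and 2, and return the final $z_0$.

\emph{Step 1.} Set $V_1=V$. For $k=1,\dots,m$, let $\Psi_k$ be the function \eqref{child} with $V'=V_k$. Apply Procedure M at level $i+1$ to $(\Psi_k,V_k)$, $z_0$ and $7\sqrt N\,r$. Let $\tilde u_k$ be the first component of its output, and set
\begin{gather*}
\tilde v_k=\tilde u_k-\beta Q_k(\tilde u_k-u_0),\qquad\tilde h_k=\nabla\Psi(\tilde v_k),\\
W_k=\spn\{Q_k(\tilde u_k-u_0),\ Q_k(\tilde h_k-g_0)\},\qquad V_{k+1}=V_k\oplus W_k .
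\end{gather*}

\emph{Step 2.} Replace $z_0$ by $\frac1m\sum_{k=1}^m(\tilde v_k,\tilde h_k)$, and replace $r$ by $r/2$.
\medskip

Assume that $\emptyset\ne X\cap C\subset B(x_0,R)$. After a translation and a dilation we may take $x_0=0$ and $R=1$. Let $\Psi_0\in\mathcal G$ correspond to the function
\[
F_0(x)=\frac{L-1/L}2\dist(x,C)^2+\frac1{2L}\|x\|^2-\frac1L,
\]
which belongs to $\mathcal F$. With $u'=Lu/(L+1)$ we have $\prox_{F_0}(u)=\frac1Lu'+\frac{L-1}LP_C(u')$, and the projection of this point onto $C$ is $P_C(u')$. By \eqref{jet}, an evaluation of $\Psi_0$ therefore costs one projection.

\begin{algo}\label{alg}
Choose integers $K\ge2$ and $d\ge1$.

\emph{Step 1.} Apply Procedure M at level $0$ to $(\Psi_0,\{0\})$ with $z_0=0$ and $r=5$. Apply it again, starting from its output, with $r=5\eta$. Let $\hat u$ be the first component of the result.

\emph{Step 2.} Compute $\hat x=\prox_{F_0}(\hat u)$ and set
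\[
G(x)=F_0(\hat x)+\ip{\nabla F_0(\hat x)}{x-\hat x}+\frac1{2L}\|x-\hat x\|^2 .
\]

\emph{Step 3.} Solve the ball problem for $G$ and return $x_G$.
\end{algo}

The next lemma shows that the recursion is well defined and compares the solutions at adjacent levels.

\begin{lem}\label{key}
Let $(\Psi,V)$ have level $i<d$, let $V'\supset V$ with $\dim V'\le2m(i+1)$, and let $\Psi'$ be given by \eqref{child}.
\begin{itemize}
\item[(i)] The pair $(\Psi',V')$ has level $i+1$.
\item[(ii)] Let $u$ be the first component of $z_{\Psi'}$. Put
\[
v=u-\beta Q'(u-u_0),\quad h=\nabla\Psi(v),\quad j=(v,h,\Psi(v)),
\]
and let $\rho=Q'(u-u_0,h-g_0)$ and $e=z_\Psi-z_0$. Then, for every subspace $W$ orthogonal to $V'$,
\begin{equation}\label{k1}
E(j,j_\Psi)\le4\beta\|P_We\|^2+4\beta\|\rho-P_W\rho\|\,\|Qe\| .
\end{equation}
Moreover,
\begin{equation}\label{k2}
\|z_{\Psi'}-z_0\|\le\|e\|+6\sqrt N\,\|Qe\| .
\end{equation}
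\end{itemize}
\end{lem}

\begin{proof}
The substitution $(u,g,s)\mapsto(u-u_0,\,g-g_0,\,s-\ip{g_0}{u-u_0})$ leaves $E$ unchanged. So we may compute as if $z_0=0$. With $M=I-\beta Q'$, each jet of $\Psi'$ is then of the form $(u,Mh,s)$, where $(Mu,h,s)$ is a jet of $\Psi$. Since $0<\beta\le1$,
\begin{equation}\label{M}
\|x\|^2-\|Mx\|^2=\beta(2-\beta)\|Q'x\|^2\ge\beta\|Q'x\|^2\qquad\forall\,x\in\R^n .
\end{equation}

(i) We have $\Psi'\in\mathcal G$ because $\|M\|\le1$. Compare the value $E'$ of $E$ at two jets of $\Psi'$ with its value at the corresponding jets of $\Psi$, which is nonnegative by \eqref{diss}. The terms in absolute value agree, because $M$ is symmetric. Hence \eqref{M} gives
\[
E'\ge\beta\|Q'(u-u')\|^2+\beta\|Q'(h-h')\|^2 .
\]
Since $\|Q'M(h-h')\|\le\|Q'(h-h')\|$, this proves \eqref{level} at level $i+1$. If $i+1=d$, then $\beta=1$ and $Q'M=0$, so $Q'\nabla\Psi'$ is constant.

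(ii) Write $\rho=(a,b)$ and $e=(u^*,g^*)$. Then $j_{\Psi'}=(u,Mh,\Psi(v))$, $u-v=\beta a$ and $h-Mh=\beta b$. By \eqref{M},
\begin{align*}
\|u-u^*\|^2-\|v-u^*\|^2&\ge\beta\|a\|^2-2\beta\ip{a}{u^*},\\
\|h-g^*\|^2-\|Mh-g^*\|^2&\ge\beta\|b\|^2-2\beta\ip{b}{g^*}.
\end{align*}
Since $\ip{Mh}{u}=\ip{h}{v}$, we also have
\[
\ip{Mh+g^*}{u-u^*}-\ip{h+g^*}{v-u^*}=\beta\ip{a}{g^*}+\beta\ip{b}{u^*}.
\]
Lemma~\ref{alt}(iii) gives $E(j_{\Psi'},j_\Psi)\le0$. Together with the three relations above, this yields
\[
E(j,j_\Psi)+\beta\|\rho\|^2\le2\beta\big|\ip{a}{u^*}+\ip{b}{g^*}\big|+2\beta\big|\ip{a}{g^*}+\ip{b}{u^*}\big| .
\]
Split $\rho$ into $P_W\rho$ and $\rho-P_W\rho$. Both parts are orthogonal to $V\times V$, so
\begin{equation}\label{k3}
E(j,j_\Psi)+\beta\|\rho\|^2\le4\beta\|\rho\|\,\|P_We\|+4\beta\|\rho-P_W\rho\|\,\|Qe\| .
\end{equation}
Now \eqref{k1} follows from $4\|\rho\|\,\|P_We\|\le\|\rho\|^2+4\|P_We\|^2$.

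Finally take $W=(V')^\perp$. Then \eqref{k3} gives $\|\rho\|\le4\|Qe\|$, while \eqref{k1} and \eqref{diss} give $\|(v,h)-z_\Psi\|\le2\sqrt N\|Qe\|$. Since $z_{\Psi'}=(v,h)+\beta(a,-b)$, we obtain \eqref{k2}.
\end{proof}

\begin{lem}\label{rec}
At every level, Procedure M returns a point within $\eta r$ of $z_\Psi$, where $r$ is the radius in its data. At level $0$ it uses $O\big(N(256t)^d(md)^4\ln^2N\big)$ evaluations of $\Psi$ and ball problems.
\end{lem}

\begin{proof}
We use downward induction on $i$. The case $i=d$ is Proposition~\ref{base}. Let $i<d$. We show that the current center and radius satisfy
\begin{equation}\label{inv}
\|Qe\|\le r,\qquad\|e\|\le\sqrt N\,r,\qquad\text{where }e=z_\Psi-z_0 .
\end{equation}
This is true initially. Assume that it holds at the start of a round.

Each $W_k$ has dimension at most two, so $(\Psi_k,V_k)$ has level $i+1$ by Lemma~\ref{key}(i). By \eqref{k2} we have $\|z_{\Psi_k}-z_0\|\le7\sqrt Nr$. Thus the recursive calls have valid data. Let $u_k,v_k,h_k,j_k,\rho_k$ be the exact quantities of Lemma~\ref{key}(ii) for $\Psi'=\Psi_k$. The induction hypothesis gives $\|\tilde u_k-u_k\|\le7\eta\sqrt Nr$, and the same bound follows for $\|\tilde v_k-v_k\|$ and $\|\tilde h_k-h_k\|$. Since $7\sqrt2\,\eta\sqrt N\le1/m$, the definition of $W_k$ gives
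\begin{equation}\label{err}
\|(\tilde v_k,\tilde h_k)-(v_k,h_k)\|\le\frac rm,\qquad\|\rho_k-P_{W_k}\rho_k\|\le\frac rm .
\end{equation}
The subspaces $W_1,\dots,W_m$ are orthogonal to each other and to $V$. Summing \eqref{k1} and using Bessel's inequality, we get
\[
\frac1m\sum_{k=1}^mE(j_k,j_\Psi)\le\frac{4\beta\|Qe\|^2+4\beta r\|Qe\|}m\le\frac{8K\mu_ir^2}{m}=\frac{\mu_ir^2}{16}.
\]
Let $\bar z$ be the mean of the pairs $(v_k,h_k)$. By \eqref{level}, \eqref{diss} and convexity,
\[
\|Q(\bar z-z_\Psi)\|\le\frac r4,\qquad\|\bar z-z_\Psi\|\le\frac{\sqrt N\,r}4 .
\]
By \eqref{err} the new center is within $r/m$ of $\bar z$. So \eqref{inv} holds for it with the radius $r/2$. After $t$ rounds the error is at most $2^{-t}\sqrt N\le\eta$ times the initial radius.

Let $n_i\ge1$ be the largest number of evaluations and ball problems in a call at level $i$. Then $n_i\le tm(n_{i+1}+1)\le256tK\,n_{i+1}$. Hence $n_0\le N(256t)^dn_d$, and Proposition~\ref{base} bounds $n_d$.
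\end{proof}

\begin{thy}\label{main}
Let $A$ be upper semicontinuous and pseudomonotone on the closed convex set $X\subset\R^n$, with nonempty compact convex values. Let $C$ be closed and convex with $\emptyset\ne X\cap C\subset B(x_0,R)$, where $x_0$ and $R$ are known, and let $0<\delta\le R/16$. Put
\[
\Lambda=\ln(R/\delta),\qquad d=\big\lceil\sqrt{\Lambda/\ln\Lambda}\,\big\rceil,\qquad K=\big\lceil(2R/\delta)^{1/d}\big\rceil .
\]
Then Algorithm~\ref{alg} returns a $\delta$-solution of \eqref{vi} that lies in $B(x_0,2R)$. It uses at most
\[
\frac R\delta\exp\big(c_0\sqrt{\Lambda\ln\Lambda}\big)
\]
projections onto $C$ and ball problems, where $c_0$ is an absolute constant.
\end{thy}

\begin{proof}
Normalize $x_0=0$ and $R=1$, and put $x^*=x_{F_0}$. Since $F_0<0$ on $X\cap C$, we have $F_0(x^*)\le0$. Therefore
\[
\|x^*\|\le\sqrt2,\qquad\dist(x^*,C)^2\le\frac2{L^2-1}\le\frac1{N^2},\qquad\|\nabla F_0(x^*)\|\le3 .
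\]
Hence $\|z_{\Psi_0}\|\le\sqrt{22}<5$, and Lemma~\ref{rec} applies to both calls in Step 1. As $\prox_{F_0}$ is nonexpansive, we obtain $\|\hat x-x^*\|\le5\eta^2$.

Let $x=x_G$ be the output. Strong convexity gives $G\le F_0$, and so $X\cap C\subset Y_G$. Since $x\in S(Y_G)$, the second condition in \eqref{sol} holds. By Lemma~\ref{alt}(ii) and the convexity of $F_0$,
\[
G(x)\le F_0(x^*)+\ip{\nabla F_0(x^*)}{x-x^*}\le F_0(\hat x)+\ip{\nabla F_0(x^*)}{x-\hat x}.
\]
Inserting the definition of $G$, we get
\[
\frac1{2L}\|x-\hat x\|^2\le\ip{\nabla F_0(x^*)-\nabla F_0(\hat x)}{x-\hat x}\le5L\eta^2\|x-\hat x\| .
\]
Thus $\|x-x^*\|\le5(2L^2+1)\eta^2\le1/N$. It follows that $\dist(x,C)\le2/N\le\delta$ and $\|x\|\le2$.

It remains to count. We have $N\le2^{d+1}R/\delta$ and $t=O(\Lambda)$. Both $d\ln(256t)$ and $\ln(md)$ are $O(\sqrt{\Lambda\ln\Lambda})$. Each evaluation of $\Psi_0$ is one projection, so Lemma~\ref{rec} gives the stated bound.
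\end{proof}

\begin{rema}
By upper semicontinuity, every cluster point of the outputs as $\delta\to0$ solves \eqref{vi}. Suppose that $C\subset X$ and that the values of $A$ on $C$ have norm at most $H$. For a $\delta$-solution $x$, pseudomonotonicity gives
\[
\sup\{\ip{w}{P_C(x)-y}:y\in C,\ w\in A(y)\}\le H\delta .
\]
So a feasible point with dual gap at most $\varepsilon$ costs $(HR/\varepsilon)^{1+o(1)}$ projections and ball problems.
\end{rema}

\begin{rema}
Only the last ball problem has to be solved exactly. The others occur in Procedure L, where Lemma~\ref{ell} and \eqref{b3} leave room for an error $rN^{-O(1)}$ in their answers. The radii passed to Procedure L are at least $5\eta2^{-td}$. Hence it is enough to compute these answers to within distance $RN^{-O(d)}$.
\end{rema}

The theorem extends to constraints on a linear image, by the lifting used in \cite{OV}.

\begin{cor}\label{comp}
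Let $A$ and $X$ be as in Theorem~\ref{main}. Let $T:\R^n\to\R^q$ be linear with $\|T\|\le1$, and let $D\subset\R^q$ be closed and convex. Suppose that $Y=\{y\in X:Ty\in D\}$ is nonempty and lies in a known ball of radius $R\ge16\delta>0$. Then one can find $x\in X$ such that $\dist(Tx,D)\le\delta$ and, for some $w\in A(x)$, $\ip{w}{y-x}\ge0$ for all $y\in Y$. The numbers of projections onto $D$, ball problems, and products with $T$ or $T^*$ are each at most three times the bound \eqref{bound}.
\end{cor}

\begin{proof}
Put $\Sigma=(I-TT^*)^{1/2}$ and $\tilde T(x,x')=Tx+\Sigma x'$, so that $\tilde T\tilde T^*=I$. For $\tilde C=\tilde T^{-1}(D)$ we have
\[
P_{\tilde C}(z)=z+\tilde T^*\big(P_D(\tilde Tz)-\tilde Tz\big),\qquad\dist(z,\tilde C)=\dist(\tilde Tz,D).
\]
Apply Theorem~\ref{main} to $X\times\{0\}$, $\tilde C$ and the mapping $(x,0)\mapsto A(x)\times\{0\}$. The ball problems for this mapping are ball problems for $A$.

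Apart from projections and ball problems, the algorithm only forms linear combinations and inner products. So each of its vectors has the form $(x,\Sigma s)$ and can be stored as $(x,s,s-TT^*s)$. In this representation inner products need no product with $T$, and $P_{\tilde C}$ needs one projection onto $D$ and three products. The matrix $\Sigma$ is never computed.
\end{proof}

For example, take $Tx=(x,\dots,x)/\sqrt p$ and $D=(C_1\times\dots\times C_p)/\sqrt p$. Then the corollary handles the intersection of $p$ closed convex sets by projections onto the individual sets, and it gives $\frac1p\sum_i\dist(x,C_i)^2\le\delta^2$.

\section{Worst-case examples}\label{exs}

In both examples $R=1$ and $A$ is linear and monotone. The method is any deterministic one that knows $A$ and $X$ completely, so ball problems are free. It makes $k$ queries about $C$ and then returns a point. We use the resisting oracle technique of \cite{NY}, and the signed shift in the first example is of the type used for fixed point problems in \cite{PR}.

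\begin{exm}\label{ex1}
Let $p\ge4k+5$, $X=\R^p\times\R^p$ and $A(x_1,x_2)=(x_1-x_2,\,x_2-x_1)$. Put $q=2k+3$. For orthonormal vectors $e_1,\dots,e_q$, define an orthogonal map $U$ by $Ue_i=e_{i+1}$ for $i<q$, $Ue_q=-e_1$, and $U=I$ on the orthogonal complement of these vectors. Let
\[
b=e_1/\sqrt q,\qquad C_0=\{(s,Us+b):s\in\R^p\},\qquad C=C_0\cap B(0,1).
\]
\end{exm}

\begin{pro}
For every deterministic method that makes $k$ projections onto $C$, the vectors in Example~\ref{ex1} can be chosen so that the output is not a $\delta$-solution for any $\delta<1/(\sqrt2\,(2k+3))$.
\end{pro}

\begin{proof}
We have $P_{C_0}(x_1,x_2)=\frac12\big(x_1+U^*(x_2-b),\ Ux_1+x_2+b\big)$. The set $C$ is a ball in $C_0$ with center $P_{C_0}(0)$, so $P_C(x)$ is determined by $P_{C_0}(x)$ and $P_{C_0}(0)$.

Fix $e_1$ and $e_q$. After the $i$th query, choose $e_{i+1}$ and $e_{q-i}$ orthogonal to the vectors already chosen and to both components of all queries so far. The $i$th answer then depends only on vectors that have been chosen. At the end, choose $e_{k+2}$ in the same way and also orthogonal to both components of the output $x$.

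The vector $s^*=\sum_ie_i/(2\sqrt q)$ satisfies $s^*=Us^*+b$, and $(s^*,s^*)\in C$. If $x$ is a $\delta$-solution, testing \eqref{sol} with this point gives $x=(s,s)$ for some $s$. Put $\rho_i=\ip{s-Us-b}{e_i}$. Then
\[
\sum_{i\le k+2}\rho_i-\sum_{i>k+2}\rho_i=2\ip{s}{e_{k+2}}-\frac1{\sqrt q}=-\frac1{\sqrt q}.
\]
Hence $\|s-Us-b\|\ge1/q$, and $\delta\ge\dist(x,C_0)\ge1/(\sqrt2\,q)$.
\end{proof}

In \cite{FZC} the feasible set has the form $\{g\le0\}$, and one of Tseng's projections is replaced by the reflections $x\mapsto x-2g(x)w/\|w\|^2$, with $w\in\partial g(x)$, repeated until the point is feasible. The next example shows that the bound of Theorem~\ref{main} is lost if all projections are replaced in this way.

\begin{exm}\label{ex2}
Let $p\ge2k+2$, let $X$ be the unit ball of $\R\times\R^p$, and let $A(\tau,s)=(\tau,0)$. For orthonormal vectors $e_1,\dots,e_{k+1}$ and $\alpha=(k+1)^{-1/2}$, put
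\[
g(\tau,s)=\max_{1\le i\le k+1}\big(\tau+\alpha-\ip{e_i}{s}\big),\qquad C=\{g\le0\}.
\]
As subgradient we take $(1,-e_i)$ with the least maximizing index $i$.
\end{exm}

\begin{pro}
For every deterministic method that accesses $C$ only by $k$ calls of the reflection procedure, the vectors in Example~\ref{ex2} can be chosen so that the output is not a $\delta$-solution for any $\delta<1/\sqrt{2(k+1)}$.
\end{pro}

\begin{proof}
If $g(x)>0$, one reflection lowers every affine piece of $g$ by at least $g(x)$, and the procedure stops. After the $i$th query, choose $e_i$ orthogonal to the earlier vectors and to the $s$-components of all queries so far. The least maximizing index at this query is at most $i$, so the answer is determined. Choose $e_{k+1}$ in the same way and also orthogonal to the $s$-component of the output $(\tau,s)$.

Suppose that the output is a $\delta$-solution. Testing \eqref{sol} with $(0,\alpha\sum_ie_i)\in X\cap C$ gives $\tau=0$. Hence $g(\tau,s)\ge\alpha$, and $\delta\ge\alpha/\sqrt2$.
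\end{proof}

\section{Conclusions}

For upper semicontinuous mappings with nonempty compact convex values that are pseudomonotone on a known closed convex set, the deterministic dimension-free projection complexity of \eqref{vi} is $(R/\delta)^{1+o(1)}$ when ball problems can be solved. The exponent is the same as for monotone mappings, and it cannot be reached with the reflection procedure alone. This is a complexity result: the constants of the method are large, and we have not tested it numerically. We do not know whether the subpolynomial factor in \eqref{bound} can be removed. Nor do we know whether a comparable number of projections suffices, for a suitable notion of approximate solution, when only polynomially many evaluations of $A$ are allowed.

\end{document}
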